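# Certified Abstention Is Suboptimal: Regret Bounds for Learning When to Abstain from a Fixed Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning with abstention in tabular, time-inhomogeneous MDPs with a single base action, so that only the decision to abstain has to be learned. Optimistic algorithms abstain only after certifying that abstention is optimal. We prove that this costs a polynomial factor in the horizon. For $S\ge4$ states, horizon $H\ge11$ and $K\ge SH$ episodes, we construct a family on which every learner that avoids wrong abstentions with probability $7/8$ has worst-case expected regret $\widetilde\Omega(\sqrt{SH^3K})$. On the same family, a new algorithm has regret $\widetilde O(\sqrt{SHK})$. More generally, given a bound $c\in[1,H]$ on the loss from abstaining one step late, the algorithm has regret $\widetilde O(\sqrt{cSH\,N_{\rm int}(K)}+cSH)$, where $N_{\rm int}(K)$ counts its interactions. A matching lower bound shows that the minimax regret with one base action is $\widetilde\Theta(\min\{HK,H\sqrt{cSK}\})$ for every $K$. A fallback that pays a constant per remaining step has $c=1$.

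## 1 Introduction

An agent that can abstain may leave a task midway and collect a known fallback value. Often its way of acting is already fixed, and the only question is when to leave. An example is an abstention rule placed on top of a trained language model (Davidov et al., 2026).

Anonymous (2027), henceforth *the source paper*, studies regret when the transitions are unknown. Its algorithm UCBVI-AG abstains when an upper confidence bound on the value of continuing is at most the fallback. With $A$ base actions, the regret is $\widetilde O(H^{3/2}\sqrt{SA\,N_{\rm int}(K)}+S^2AH^3)$. The source paper also proves lower bounds within factors $\sqrt H$ and $H$ of its instance-dependent guarantees, and suggests Bernstein bonuses as a way to reduce these gaps.

Those lower bounds use at least two base actions and a state-dependent fallback. The worked examples, in contrast, use the *flat* fallback $G_h(s)=(H-h+1)r_{\rm abs}$. In addition, UCBVI-AG never abstains wrongly on its confidence event, and a Bernstein version would keep this property. This leads to the question:

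*How hard is it to learn only when to abstain, and can a learner that never abstains wrongly do so optimally?*

We determine the minimax rate up to logarithms and answer the second part in the negative. All our results concern one base action.

**Table 1.** Logarithms are omitted. Here $d^\star$ is the effective horizon length, $\gamma_{\min}$ is the minimum gap, and $c$ bounds the delay cost (Section 3). Upper bounds hold with high probability. Our lower bounds are in expectation and are shown for large $K$.

| Result | Scope | Regret | Reference |
|---|---|---|---|
| UCBVI-AG | at $A=1$ | $H^{3/2}\sqrt{SN_{\rm int}}+S^2H^3$ | Source, Thm. 1 |
| UCBVI-AG | at $A=1$ | $H^{3/2}\sqrt{SKd^\star}+SH^4/\gamma_{\min}+S^2H^3$ | Source, Thm. 2 |
| Lower bounds | $A\ge2$ | $H\sqrt{SAKd^\star}$; $SAH^3/\gamma_{\min}$ | Source, Thms. 5, 4 |
| VI-IG | $A=1$ | $\sqrt{cSHN_{\rm int}}+cSH$ | Theorem 1 |
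| VI-IG | $A=1$ | $\sqrt{cSHKd^\star}+cSH^2/\gamma_{\min}+cSH$ | Theorem 2 |
| Lower bounds | $A=1$ | $\sqrt{cSHKd^\star}$; $cSH^2/\gamma_{\min}$ | Theorem 4 |
| Certified lower bound | $A=1$, flat, $d^\star\le4$ | $\sqrt{SH^3K}$ | Theorem 5 |

- **Interaction-dependent upper bound (Theorem 1).** For a flat fallback, the leading term improves on the source paper by a factor $H$. The additive term falls from $S^2H^3$ to $SH$.
- **Instance-dependent upper bound (Theorem 2).** For a flat fallback, the $d^\star$ term improves by $H$ and the gap term by $H^2$. Both then lie below the orders that are unavoidable with two base actions.
- **Lower bounds for all learners (Theorem 4).** These identify the minimax regret for every $c$ and $K$, with no remaining power of $H$.
- **Lower bound for certified learners (Theorem 5).** For flat fallbacks and $K\ge SH$, never abstaining wrongly costs a factor $\widetilde\Omega(\sqrt H)$ in the worst case. It costs $\widetilde\Omega(H)$ on the family of Example 3.

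## 2 Related Works

**Abstention and optimal stopping.** Our model and the quantities $N_{\rm int}$, $d^\star$ and $\gamma_{\min}$ come from the source paper. With one base action, the problem is optimal stopping of a Markov chain that is observed only until it is stopped. For $n$ *independent* observations, Agarwal et al. (2024) and Liu et al. (2025) proved regret bounds that grow polynomially with $n$. Wang (2026) takes up the removal of this dependence.

Our closest technical predecessor is Jin et al. (2024), who obtained a sample complexity free of $n$ from complete samples. They sum the errors of dynamic programming as a backward martingale whose variances telescope. We adapt that idea to Markov chains. There, the lower bound in Theorem 4 shows that a condition such as small delay cost is necessary.

**Regret in tabular RL.** General MDPs have minimax regret $\widetilde\Theta(\min\{HK,\sqrt{SAH^3K}\})$ (Domingues et al., 2021; Zhang et al., 2024). Zamir et al. (2026) remove the logarithms for large $K$. For our problem these results give $\sqrt{SH^3K}$, which is the best earlier worst-case bound we know of. The gap-dependent bound of Chen et al. (2025) has worst-case leading order $SAH^3$ divided by the minimum gap.

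Simchowitz & Jamieson (2019) and Dann et al. (2021) show that certain optimistic algorithms miss instance-optimal rates. Theorem 5 concerns the worst-case rate and restricts only the learner's behavior.

**Borrowed tools.** Bonuses of order $1/N$ that give only approximate optimism are due to Lee & Oh (2025). Optimistic pseudo-samples appear in Tiapkin et al. (2022). Using half of the data to fix sample sizes follows Li et al. (2024). Our per-step subsidy resembles the cost perturbation of Tarbouriech et al. (2020), with the opposite sign.

## 3 Preliminaries

**Notations.** The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(SHK/\delta)$. The letter $C$ denotes positive absolute constants.

**MDP with abstention.** A chain on $S$ states starts at a fixed $s_1$ and has unknown kernels $P_h(\cdot\mid s)$ for $h\in[H]$. The rewards $r_h(s)\in[0,1]$ and fallbacks $G_h(s)\in[0,H-h+1]$ are known, and $G_{H+1}=0$. Abstaining at stage $h$ gives the total payoff
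$$X_h=\sum_{t<h}r_t(s_t)+G_h(s_h).$$

A policy $\pi$ specifies the pairs $(h,s)$ at which to abstain. Let $\tau$ be the stage at which it does so, with $\tau=H+1$ if it never does. The policy makes $\tau-1$ interactions and has value $V_1^\pi=\mathbb E X_\tau$. With $V^\star_{H+1}=0$, put
$$Q_h^\star=r_h+P_hV_{h+1}^\star,\qquad V^\star_h=\max\{Q^\star_h,G_h\},$$
$$W^\star_h=V^\star_h-G_h,\qquad \mathrm{gap}_h=V_h^\star-Q_h^\star .$$
Writing $V_1^\star$ for $V_1^\star(s_1)$, telescoping gives
$$V_1^\star-V_1^\pi=\mathbb E\Big[\sum_{h<\tau}\mathrm{gap}_h(s_h)+W^\star_\tau(s_\tau)\Big].\tag{1}$$

The effective horizon length $d^\star$ is the largest $\mathbb E[\tau-1]$ among policies that act optimally at every pair. The minimum gap $\gamma_{\min}$ is the smallest positive value of $\mathrm{gap}_h(s)$, or $\infty$ if there is none.

**Regret.** Before episode $k$, the learner chooses $\pi^k$ from its past observations, possibly at random. Its regret is $\mathrm{Reg}(K)=\sum_{k\le K}(V_1^\star-V_1^{\pi^k})$, and $N_{\rm int}(K)$ is its total number of interactions.

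**Definition 1 (Delay cost).** An instance has *delay cost at most* $c\in[1,H]$ if
$$G_h(s)\le r_h(s)+G_{h+1}(s')+c\qquad\text{whenever }P_h(s'\mid s)>0 .$$

In other words, $X_{h+1}\ge X_h-c$. A valid $c$ can be computed from $r$ and $G$ by requiring the inequality for all $s'$.

**Definition 2 (Certified learner).** A learner is *certified* on a family if the following holds on each instance with probability at least $7/8$: every abstention in the $K$ episodes occurs at a pair with $W_h^\star(s)=0$.

This covers any learner that abstains only when $G_h(s)$ is at least an upper confidence bound on $Q_h^\star(s)$, provided the bounds hold simultaneously with probability $7/8$. In particular, it covers UCBVI-AG with $\delta\le3/8$, by Lemma 7 of the source paper.

## 4 Algorithm

Algorithm 1 runs in rounds, each with a subsidy $\lambda\in(0,1]$ that is credited for every interaction. Set
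$$\iota=\log_2(5SHK/\delta),\qquad B=cSH\iota^4,\qquad\theta=\lambda/\iota .$$

**Checkpoints.** Let $\ell_h=\lceil\theta h/c\rceil$ and $h^+=\min\{h+\ell_h,H+1\}$. The *checkpoints* are $1,1^+,(1^+)^+,\dots,H+1$. A *cell* is a pair $z=(h,s)$ in which $h$ is a checkpoint. An episode that continues from $z$ runs to the next cell $z'$ and yields the sample $(g,z')$, where
$$g=X_{h^+}-X_h+\lambda(h^+-h).$$

**Backward value iteration.** Each cell receives $\alpha(z)$ pseudo-samples of value $u(z)$, where
$$\alpha(z)=800\,\iota\,\frac{c\,\ell_h}{\theta h}\ \ge800\,\iota,\qquad u(z)=3H-2(h-1)-G_h(s).$$
The algorithm keeps a set $\mathcal O$ of *open* cells and sets $\widehat W=0$ outside it. Given $N(z)$ samples at each $z\in\mathcal O$, it computes backward in time
$$\widehat Q(z)=\frac{\sum_{i\le N(z)}\big(g_i+\widehat W(z_i')\big)+\alpha(z)u(z)}{N(z)+\alpha(z)},\qquad \widehat W(z)=\max\{\widehat Q(z),0\}.\tag{2}$$

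**Irreversible gate.** The policy of $\mathcal O$ abstains at the first cell outside $\mathcal O$. A closed cell stays closed for the rest of the round, so each policy stops no later than the one that collected its data.

> **Algorithm 1: Value Iteration with an Irreversible Gate (VI-IG).**
> The inputs are $r,G,c,K,\delta$. Halt after $K$ episodes.
>
> For each round $\lambda=1,\frac12,\frac14,\dots$, open all cells with $h\le H$. Then run phases $j=0,1,\dots$, with $n=2^j$:
>
> 1. Play $n$ episodes with the policy of $\mathcal O$, and let $M(z)$ count the visits to $z$. Set $N(z)=\lfloor M(z)/5\rfloor$ if $M(z)\ge20\iota$, and $N(z)=0$ otherwise.
> 2. Play $n$ more episodes with the same policy. Keep their first $N(z)$ samples at each $z\in\mathcal O$, lowering $N(z)$ if there are fewer.
> 3. Compute (2), and close every cell with $\widehat Q(z)\le0$.
> 4. End the round if it has made at least $B/\lambda^2$ interactions.

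## 5 Regret Upper Bounds

**Interaction-dependent upper bound.** The proof of the first theorem is in Appendix B.

**Theorem 1.** *Let $K\ge1$ and $\delta\in(0,1)$. On every instance with one base action and delay cost at most $c$, with probability at least $1-\delta$, VI-IG satisfies*
$$\mathrm{Reg}(K)\le C\Big(\iota^2\sqrt{cSH\,N_{\rm int}(K)}+cSH\iota^4\Big).$$
*On the same event, $\mathrm{Reg}(K)\le C\min\{HK,\iota^2H\sqrt{cSK}\}$.*

The gain has a simple source. Where abstention is close to optimal, one more step can lose at most $c$ and gain at most $H$, with mean near zero. Its variance is therefore of order $cH$, not $H^2$. Lemma 5 extends this observation to whole continuations. Stepwise bonuses add the estimation errors in absolute value, whereas we let them cancel.

VI-IG may abstain wrongly, but only by an amount proportional to the time already spent.

**Proposition 1.** *On the event of Theorem 1, every abstention at a pair $(h,s)$ in the round with subsidy $\lambda$ satisfies $W^\star_h(s)\le\lambda(h-1)$.*

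**Instance-dependent upper bound.** The next bound is proved in Appendix C. The algorithm is told neither $d^\star$ nor $\gamma_{\min}$.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-2\delta$,*
$$\mathrm{Reg}(K)=\widetilde O\Big(\sqrt{cSHKd^\star}+\frac{cSH^2}{\gamma_{\min}}+cSH\Big).$$

## 6 Illustrative Examples

The first two examples are the extreme values of $c$.

**Example 1 (Flat fallback).** If $G_h(s)=(H-h+1)r_{\rm abs}$ with $r_{\rm abs}\in[0,1]$, then $c=1$ and the regret is $\widetilde O(H\sqrt{SK})$. The average regret becomes a small fraction of $H$ after $\widetilde O(S)$ episodes, although there are $SH$ abstention decisions to learn.

**Example 2 (Unrestricted fallback).** Every instance admits $c=H$. Theorem 1 then gives $\widetilde O(H\sqrt{SN_{\rm int}(K)}+SH^2)$.

The third example separates VI-IG from all certified learners.

**Example 3 (Slowly losing lanes).** Let $S\ge4$, $H\ge11$, $T=2\lfloor(H-1)/10\rfloor$ and $\epsilon\in(0,1/6]$. The fallback is flat with $r_{\rm abs}=1/2$. The states are $s_1$, a good state, and $m=S-2$ lanes.

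- The state $s_1$ pays $1$ and moves to a uniformly random lane.
- The good state is absorbing. It pays $1/2$ up to stage $T+1$, pays $1$ during the next $4T$ stages, and pays $0$ afterwards.
- Lanes pay $0$. At each stage of the *window* $\{2,\dots,T+1\}$, a lane jumps to the good state with one of the probabilities
$$p_+=\frac{1+\epsilon}{4T},\qquad p_-=\frac{1-3\epsilon}{4T}.$$
If it does not jump, or if the stage is outside the window, it stays put.

Split the window into consecutive pairs of stages. In each lane, exactly one stage of each pair uses $p_+$. The possible choices form the family $\mathfrak F_\epsilon$.

A step in the window gains $\epsilon/2$ or loses $3\epsilon/2$ on average. Leaving a lane anywhere costs at most $\epsilon$, while traversing it costs order $\epsilon H$. A certified learner cannot leave until it has identified a particular losing stage. VI-IG has no such obligation, and Appendix D proves the following.

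**Theorem 3.** *Every instance in $\mathfrak F_\epsilon$ has $d^\star\le4$. On each of them, VI-IG with $c=1$ has regret $\widetilde O(\sqrt{SHK}+SH/\epsilon)$ with probability at least $1-2\delta$.*

## 7 Regret Lower Bounds

The proofs for this section are in Appendices E and F. We first treat arbitrary learners.

**Theorem 4 (All learners).** *Let $S\ge4$, $H\ge11$, $c\in[1,H]$ and $K\ge1$, and fix any learner.*

*(a) For each $d\in[2,H]$, some instance with $d^\star\le d$ has*
$$\mathbb E\,\mathrm{Reg}(K)\ge C^{-1}\min\{dK,\sqrt{cSHKd}\}.$$

*(b) For each $\gamma\in(0,1/8]$, some instance with $\gamma_{\min}\ge\gamma$ has*
$$\mathbb E\,\mathrm{Reg}(K)\ge C^{-1}\min\{\gamma K,\ cSH^2/\gamma\}.$$

*These instances have one base action and delay cost at most $c$. For $c=1$ their fallback is flat.*

For large $K$, the two bounds have the orders of the first two terms of Theorem 2. They use separate families, and we do not claim that the sum is necessary on one family. Taking $d=H$ here and $\delta=1/(HK)$ in Theorem 1 gives the minimax rate.

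**Corollary 1.** *For $S\ge4$, $H\ge11$ and every $K$, the minimax expected regret over instances with one base action and delay cost at most $c$ is $\widetilde\Theta(\min\{HK,H\sqrt{cSK}\})$. Over those with a flat fallback, it is $\widetilde\Theta(\min\{HK,H\sqrt{SK}\})$.*

Certified learners cannot attain the second rate.

**Theorem 5 (Certified learners).** *Let $S\ge4$, $H\ge11$ and $K\ge1$. With $m,T$ as in Example 3, set*
$$\epsilon=\frac{\min\{1,\sqrt{mT/K}\}}{100\log(SH)}.$$
*Every learner that is certified on $\mathfrak F_\epsilon$ satisfies, on some instance of $\mathfrak F_\epsilon$,*
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{\epsilon TK}{16}\ge\frac{\min\{HK,\sqrt{SH^3K}\}}{C\log(SH)}.$$

For $K\ge SH$, Theorem 3 gives regret $\widetilde O(\sqrt{SHK})$ on this family. The separation is therefore a factor $\widetilde\Omega(H)$.

Since $N_{\rm int}(K)\le HK$, these results show how far the source paper's coefficient $H^{3/2}\sqrt S$ of $\sqrt{N_{\rm int}(K)}$ can be lowered for one base action and a flat fallback. Up to logarithms, no valid confidence bound in its gate can bring the coefficient below $H\sqrt S$. Without certification, the optimal coefficient is $\sqrt{SH}$.

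## 8 Conclusion

With a fixed base policy, the minimax regret of learning when to abstain is set by the cost of abstaining late. For a flat fallback, attaining that rate requires a willingness to abstain at pairs where abstention is slightly suboptimal.

Our logarithmic factors are not tight. The restriction to one base action cannot simply be dropped, because the lower bound of Domingues et al. (2021) applies with two base actions and zero fallback. It remains open what the rate is when base actions can be chosen at only a few stages.

## A Summary of Notations

**Within a round.** For $z=(h,s)$, write $G(z)=G_h(s)$ and $W^\star(z)=W_h^\star(s)$. Let $z_1=(1,s_1)$. The expectation $\mathbb E_z$ refers to a fresh chain started at $z$, with all estimates held fixed. The law of its next cell is $P(\cdot\mid z)$.

For a set $\mathcal C$ of cells with $h\le H$, let $z_{\mathcal C}$ be the first cell outside $\mathcal C$, possibly the starting cell. Let $\tau_{\mathcal C}$ be its stage, and put
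$$D^{\mathcal C}(z)=\mathbb E_z[\tau_{\mathcal C}-1],\qquad U^{\mathcal C}(z)=\mathbb E_z\big[X_{\tau_{\mathcal C}}-X_h+\lambda(\tau_{\mathcal C}-h)\big].$$

Let $\mathcal O_j$ be the open set in phase $j$, and let $a_j=(j+1)\theta$. If phase $j$ starts, then $j+1\le\log_2(K+1)\le\iota$, so $a_j\le\lambda$. Define
$$F_j(z)=\max_{\mathcal C\subseteq\mathcal O_j}\mathbb E_z\big[X_{\tau_{\mathcal C}}-X_h+a_j(\tau_{\mathcal C}-1)\big].$$
By backward induction, one set $\mathcal C_j$ attains the maximum for all $z$. It is determined before phase $j$ begins.

**Within a completed phase $j$.** Write $n=2^j$, $\mathcal O=\mathcal O_j$ and $\mathcal O'=\mathcal O_{j+1}$. For $z\in\mathcal O$:

- $\mu(z)$ is the probability that an episode of this phase reaches $z$.
- $\beta(z)=\alpha(z)/(N(z)+\alpha(z))$.
- $Y=g+\widehat W(z')$, and $\sigma^2(z)$ is its variance under $\mathbb E_z$.
- $\xi(z)$ is the sample mean of $Y$ minus $\mathbb E_zY$, or $0$ if $N(z)=0$.

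For $\mathcal C\subseteq\mathcal O$, consider a *thinned chain* started at $z$. At each cell $y\in\mathcal C$ it is removed with probability $\beta(y)$, and otherwise it moves on. It ends on leaving $\mathcal C$. Let $q(y)$ be its probability of arriving at $y\in\mathcal C$, and put
$$w(y)=q(y)(1-\beta(y)),\qquad p^{\mathcal C}(z)=\sum_{y\in\mathcal C}q(y)\beta(y),\qquad Z^{\mathcal C}(z)=\sum_{y\in\mathcal C}w(y)\xi(y).$$

Call the phase *good* if both of the following hold:
$$n\mu(z)\le2M(z)+4\iota\quad\text{and}\quad n\mu(z)\beta(z)\le44\alpha(z)\qquad(z\in\mathcal O),\tag{3}$$
$$|Z^{\mathcal C}(z)|\le\widehat W(z)+\theta D^{\mathcal C}(z)+Hp^{\mathcal C}(z)\qquad(\mathcal C\in\{\mathcal O,\mathcal C_j\},\ z\in\mathcal C).\tag{4}$$

**Ranges.** Let $\kappa(z)=\min\{c\ell_h,G(z)\}$. Every sample satisfies $g\ge-\kappa(z)$. Reward and subsidy together are at most $2$ per step, so $g+u(z')\le u(z)$ and $-G(z)\le U^{\mathcal C}(z)\le u(z)-H$. Backward induction gives $0\le\widehat W\le u\le3H$. Hence
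$$Y\le u(z),\qquad\widehat W(z')\le Y+\kappa(z)\le3H,\qquad H\le u(z)-U^{\mathcal C}(z)\le3H.\tag{5}$$

**Freedman's inequality (Freedman, 1975).** Let a martingale start at $0$ and have increments bounded by $b$ in absolute value. Fix $v_0,x>0$. With probability at least $1-2e^{-x}$, its absolute value is at most $\sqrt{2v_0x}+2bx/3$ at all times at which its predictable variation is at most $v_0$.

## B Proof of Theorem 1

*Proof of Theorem 1.* By Lemma 4, with probability at least $1-\delta$ every completed phase is good. Work on this event and fix a round.

Over the checkpoints $h\le H$, we have $\ell_h\le h$ and $\prod_h(1+\ell_h/h)\le2H$. Since $x\le\log_2(1+x)$ on $[0,1]$, it follows that $\sum_h\ell_h/h\le\iota$. Therefore
$$\sum_{z\in\mathcal O}\alpha(z)\le800\,cS\iota^3/\lambda .$$
Let $I_j$ count the interactions in phase $j$. By (3),
$$nD^{\mathcal O}(z_1)=\sum_{z=(h,s)\in\mathcal O}n\mu(z)(h^+-h)\le2I_j+4\iota SH .$$
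Phase $j+1$ has at most $4n$ episodes. By Lemma 2 and (3), its regret is at most
$$12\lambda(2I_j+4\iota SH)+880H\sum_{z\in\mathcal O}\alpha(z).$$

Phase $0$ costs at most $2H$, and there are at most $\iota$ phases. The phases that have a successor in the round satisfy $\sum_jI_j<B/\lambda^2$. So the round costs at most $CB/\lambda$.

Suppose the last round has $\lambda=2^{-i}$. The total regret is then at most $CB2^{i+1}$. If $i\ge1$, the preceding round made at least $B4^{i-1}$ interactions, so $B2^i\le2\sqrt{BN_{\rm int}(K)}$. This proves the first bound.

The second bound follows from $N_{\rm int}(K)\le HK$, $\mathrm{Reg}(K)\le HK$ and $\min\{HK,B\}\le\sqrt{BHK}$. ∎

### B.1 Regret of One Phase

Lemmas 1–3 assume that all completed phases are good.

**Lemma 1 (The subsidy covers wrong closures).** *For every phase $j$ that starts and every cell $z$, we have $F_j(z)\ge W^\star(z)$.*

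*Proof.* For $j=0$, round an optimal stopping time $\tau^\star$ from $z$ up to a checkpoint $\bar\tau$. If $t<\tau^\star\le t^+$ for a checkpoint $t$, the delay is at most $\ell_t-1\le\theta t/c\le\theta(\bar\tau-1)/c$. Hence $X_{\bar\tau}+\theta(\bar\tau-1)\ge X_{\tau^\star}$. By backward induction, $F_0$ is also the maximum over all stopping times with values in the checkpoints. This proves the base case.

Now suppose phase $j+1$ starts. Put $\mathcal C=\mathcal C_j$ and $\mathcal B=\mathcal C\cap\mathcal O'$. We claim that every cell $y=(t,s)$ outside $\mathcal B$ satisfies $F_j(y)\le a_{j+1}(t-1)$.

If $y\notin\mathcal C$, then $F_j(y)=a_j(t-1)$. Otherwise write $D=D^{\mathcal C}(y)\ge t-1$. Lemma 3(a) and $a_{j+1}\le\lambda$ give
$$F_j(y)=U^{\mathcal C}(y)-\lambda(D-t+1)+a_jD\le a_{j+1}D-\lambda(D-t+1)\le a_{j+1}(t-1).$$
The Markov property now yields
$$F_j(z)=\mathbb E_z\big[X_{\tau_{\mathcal B}}-X_h+F_j(z_{\mathcal B})\big]\le F_{j+1}(z).\qquad∎$$

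At a closed cell, $F_j(z)=a_j(h-1)$. Lemma 1 therefore also proves Proposition 1.

**Lemma 2.** *Each episode of phase $j+1$ has regret at most $3\lambda D^{\mathcal O}(z_1)+5H\sum_{z\in\mathcal O}\mu(z)\beta(z)$.*

*Proof.* Let $\mathcal B=\mathcal C_{j+1}\subseteq\mathcal O'$. Lemma 1 and $a_{j+1}\le\lambda$ give $U^{\mathcal B}(z_1)\ge W^\star(z_1)$. Since $\mathcal B\subseteq\mathcal O$,
$$\mathbb E_{z_1}D^{\mathcal O}(z_{\mathcal B})=D^{\mathcal O}(z_1),\qquad\mathbb E_{z_1}p^{\mathcal O}(z_{\mathcal B})\le\sum_{z\in\mathcal O}\mu(z)\beta(z).$$
By Lemma 3(b),
$$U^{\mathcal O'}(z_1)=U^{\mathcal B}(z_1)+\mathbb E_{z_1}U^{\mathcal O'}(z_{\mathcal B})\ge W^\star(z_1)-2\theta D^{\mathcal O}(z_1)-5H\sum_{z\in\mathcal O}\mu(z)\beta(z).$$
The regret of the episode equals $W^\star(z_1)-U^{\mathcal O'}(z_1)+\lambda D^{\mathcal O'}(z_1)$. To finish, use $D^{\mathcal O'}\le D^{\mathcal O}$ and $\theta\le\lambda$. ∎

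### B.2 Bounding the Errors of the Gate

**Lemma 3.** *(a) If $z\in\mathcal C_j\setminus\mathcal O'$, then $U^{\mathcal C_j}(z)\le\theta D^{\mathcal C_j}(z)$.*

*(b) Every cell satisfies $U^{\mathcal O'}(z)\ge-2\theta D^{\mathcal O}(z)-5Hp^{\mathcal O}(z)$.*

*Proof.* For $z\in\mathcal C\subseteq\mathcal O$, the update (2) gives
$$\widehat Q(z)-U^{\mathcal C}(z)=(1-\beta(z))\Big(\mathbb E_z\big[\widehat W(z')-U^{\mathcal C}(z')\big]+\xi(z)\Big)+\beta(z)\big(u(z)-U^{\mathcal C}(z)\big).\tag{6}$$

(a) Take $\mathcal C=\mathcal C_j$. We have $\widehat W\ge\widehat Q$ on $\mathcal C$, and $\widehat W\ge0=U^{\mathcal C}$ outside it. Unrolling (6) and using (5) gives
$$\widehat Q(z)-U^{\mathcal C}(z)\ge Z^{\mathcal C}(z)+Hp^{\mathcal C}(z).$$
If $z\notin\mathcal O'$, then $\widehat Q(z)\le0=\widehat W(z)$, and (4) gives the claim.

(b) The claim is trivial outside $\mathcal O'$, so let $z\in\mathcal O'$. We have $\widehat W=\widehat Q$ on $\mathcal O'$, and $\widehat W=0$ outside it. Unrolling (6) now gives
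$$\widehat W(z)-U^{\mathcal O'}(z)\le Z^{\mathcal O'}(z)+3Hp^{\mathcal O'}(z).\tag{7}$$

The set $\mathcal O'$ depends on the samples, so (4) does not apply to it. Let $\nu(y)$ be the probability that the thinned chain first leaves $\mathcal O'$ at $y\in\mathcal O\setminus\mathcal O'$. For every realization of the samples,
$$Z^{\mathcal O'}(z)=Z^{\mathcal O}(z)-\sum_y\nu(y)Z^{\mathcal O}(y),\qquad p^{\mathcal O'}(z)=p^{\mathcal O}(z)-\sum_y\nu(y)p^{\mathcal O}(y).$$
Also $\sum_y\nu(y)D^{\mathcal O}(y)\le D^{\mathcal O}(z)$, and $\widehat W(y)=0$ for every $y$ in these sums. Applying (4) to the set $\mathcal O$ yields
$$Z^{\mathcal O'}(z)\le\widehat W(z)+2\theta D^{\mathcal O}(z)+2Hp^{\mathcal O}(z).$$
Substitute this into (7) and cancel $\widehat W(z)$. ∎

### B.3 Auxiliary Lemmas

**Lemma 4.** *With probability at least $1-\delta$, every completed phase is good.*

*Proof.* Condition on the history before a phase that will be completed. Generate its second half from independent i.i.d. sequences of samples, one sequence per cell. The $i$th visit to a cell uses the $i$th sample of its sequence.

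*Step 1: counts.* Let $M'(z)$ count the visits in the second half. Except with probability $4SHe^{-\iota}$, both $M(z)$ and $M'(z)$ lie within $n\mu(z)/2+2\iota$ of $n\mu(z)$ for all $z\in\mathcal O$.

If $M(z)<20\iota$, then $n\mu(z)\le44\iota$. Otherwise $n\mu(z)\ge12\iota$, so both counts lie in $[n\mu(z)/3,\,5n\mu(z)/3]$. Thus $N(z)\le M'(z)$, no sample size is lowered, and
$$N(z)>0\quad\Longrightarrow\quad n\mu(z)/30\le N(z)\le n\mu(z).\tag{8}$$
In both cases $n\mu(z)\le44(N(z)+\alpha(z))$, which gives (3).

Now condition only on a first half that satisfies its count bounds. This fixes $N$ and $\beta$ and ensures (8). Define (2) from the first $N(z)$ elements of each sequence. These estimates agree with the algorithm's whenever the second half also satisfies its count bounds.

*Step 2: single cells.* The values of $\widehat W$ at later stages are independent of the sequence at $z$. By (5), $Y$ lies in an interval of length $3H$. So, except with probability $2SHe^{-\iota}$,
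$$|\xi(z)|\le\sqrt{2\sigma^2(z)\iota/N(z)}+2H\iota/N(z)\qquad\text{whenever }N(z)>0.\tag{9}$$

*Step 3: sums.* Fix $\mathcal C\in\{\mathcal O,\mathcal C_j\}$ and $z\in\mathcal C$. The weights $w$ are now deterministic. Reveal the samples in decreasing order of stage. Then $Z^{\mathcal C}(z)$ is the final value of a martingale, with increment bound and predictable variation
$$b=3H\sum_y\frac{w(y)}{N(y)},\qquad v=\sum_y\frac{w(y)^2\sigma^2(y)}{N(y)}\le nb^2 .$$
Both sums run over $y\in\mathcal C$ with $N(y)>0$. If $b=0$, then $Z^{\mathcal C}(z)=0$. Otherwise apply Freedman's inequality with $v_0=ib^2$ for each $i\in[n]$. Except with probability $2ne^{-\iota}$,
$$|Z^{\mathcal C}(z)|\le\sqrt{2v\iota}+3b\iota .$$
Lemma 5 turns this into (4).

The phase therefore fails with conditional probability at most $(6+4n)SHe^{-\iota}\le10nSHe^{-\iota}$. The lengths $2n$ of the completed phases sum to at most $K$. The total failure probability is at most $5SHKe^{-\iota}\le\delta$. ∎

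**Lemma 5 (Variance bound).** *If (8) and (9) hold, then*
$$\sqrt{2v\iota}+3b\iota\le\Sigma:=\widehat W(z)+\theta D^{\mathcal C}(z)+Hp^{\mathcal C}(z).$$

*Proof.* Let $\phi(x)=x(6H-x)$. On $[0,3H]$, this function is nonnegative, increasing and $6H$-Lipschitz.

Fix $y=(t,s)$ with $N(y)>0$. The sample mean of $Y$ is at most $u(y)$, and hence at most $\widehat Q(y)$. Thus $\mathbb E_yY\le\widehat W(y)+|\xi(y)|$. By (5),
$$\begin{aligned}\sigma^2(y)&=\phi\big(\mathbb E_yY+\kappa(y)\big)-\mathbb E_y\phi\big(Y+\kappa(y)\big)\\&\le\phi(\widehat W(y))-\mathbb E_y\phi(\widehat W(y'))+6H\big(c\ell_t+|\xi(y)|\big).\end{aligned}$$
By (9), $6H|\xi(y)|\le\sigma^2(y)/2+48H^2\iota/N(y)$. Therefore
$$\sigma^2(y)\le2\big[\phi(\widehat W(y))-\mathbb E_y\phi(\widehat W(y'))\big]+12Hc\ell_t+96H^2\iota/N(y).\tag{10}$$

We next find weights under which the bracket telescopes. Put $\rho(y)=w(y)^2/(n\mu(y))$ if $y\in\mathcal C$ and $N(y)>0$, and $\rho(y)=0$ otherwise. Let $y\ne z$ have $\rho(y)>0$. With sums over $x\in\mathcal C$ such that $N(x)>0$, the Cauchy–Schwarz inequality gives
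$$w(y)^2\le\Big(\sum_xw(x)P(y\mid x)\Big)^2\le\Big(\sum_x\rho(x)P(y\mid x)\Big)\Big(\sum_xn\mu(x)P(y\mid x)\Big).$$
The last factor is at most $n\mu(y)$, because the data policy continues at every cell of $\mathcal C$. Hence $\rho(y)\le\sum_x\rho(x)P(y\mid x)$ for all $y\ne z$, and so
$$\sum_y\rho(y)\big[\phi(\widehat W(y))-\mathbb E_y\phi(\widehat W(y'))\big]\le\rho(z)\phi(\widehat W(z))\le6H\widehat W(z)\rho(z).\tag{11}$$

Write $p=p^{\mathcal C}(z)$ and $D=D^{\mathcal C}(z)$. We use three facts at cells with $N>0$:

- By (8), $\rho\le w^2/N\le30\rho$.
- By the definition of $\beta$, $w/N=q\beta/\alpha$.
- Reaching $y=(t,s)\in\mathcal C$ forces $\tau_{\mathcal C}-1\ge t$, so $t\,w(y)\le D$.

Together with the definition of $\alpha$, these give
$$\iota\sum_y\frac wN\le\frac p{800},\qquad\iota\rho(z)\le\frac p{800},\qquad\iota\sum_yc\ell_t\rho\le\frac{\theta Dp}{800},\qquad\iota^2\sum_y\frac\rho N\le\frac{p^2}{800^2}.$$
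Combining these with (10) and (11),
$$v\iota\le30\iota\sum_y\rho\sigma^2\le\frac{360}{800}\,Hp\Big(\widehat W(z)+\theta D+\frac{Hp}{100}\Big)\le0.45\,\Sigma^2 .$$
Finally, $3b\iota\le9Hp/800$ and $\sqrt{0.9}+9/800<1$. ∎

## C Proof of Theorem 2

This appendix follows the argument of Lemma 9 and Proposition 1 of the source paper.

**Lemma 6.** *Suppose every policy satisfies $\mathbb E[\tau-1]\le d_0+\Lambda(V_1^\star-V_1^\pi)$. Then, with probability at least $1-2\delta$, VI-IG has $\mathrm{Reg}(K)\le C(\sqrt{BKd_0}+B\Lambda+B)$.*

*Proof.* Let $L_k\in[0,H]$ count the interactions in episode $k$, and let $\bar L_k$ be its mean given $\pi^k$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_k(L_k-2\bar L_k)/H\big)$ is a supermartingale. So, with probability at least $1-\delta$,
$$N_{\rm int}(K)\le2Kd_0+2\Lambda\,\mathrm{Reg}(K)+H\iota .$$
Insert this into Theorem 1, use $H\iota\le B$, and solve the resulting quadratic inequality in $\sqrt{\mathrm{Reg}(K)}$. ∎

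*Proof of Theorem 2.* Consider the optimal policy that continues exactly where the gap is zero. Any policy $\pi$ stops no later than this one unless it takes a step with positive gap. By (1), that event has probability at most $(V_1^\star-V_1^\pi)/\gamma_{\min}$. Lemma 6 thus applies with $d_0=d^\star$ and $\Lambda=H/\gamma_{\min}$. ∎

## D Proofs for the Illustrative Examples

In Example 3, we have $T\ge2$ and $5T+1\le H\le11T$.

**Lemma 7.** *Abstention is strictly suboptimal at stage $1$ and at each lane stage that uses $p_+$. The gap is at least $\epsilon/2$ at each lane stage that uses $p_-$ or lies after the window.*

*Proof.* The first step increases $X$ by $1/2$, so abstaining before it is suboptimal. The good state has $W_h^\star=2T$ for $h\le T+2$. After the window, a lane has $W_h^\star=0$ and gap $1/2$. At a window stage with jump probability $p$,
$$Q_h^\star-G_h=\big(2Tp-\tfrac12\big)+(1-p)W_{h+1}^\star ,$$
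where $W^\star_{h+1}$ refers to the same lane. The first term is $\epsilon/2$ for $p_+$ and $-3\epsilon/2$ for $p_-$.

At most two consecutive stages use $p_+$. Backward induction therefore gives $0<W_h^\star\le\epsilon$ at the $p_+$ stages, and $Q^\star_h-G_h\le-\epsilon/2$ at the $p_-$ stages. ∎

*Proof of Theorem 3.* An optimal policy takes at most one step in a lane, and at most $5T$ steps in the good state. Hence $d^\star\le2+5Tp_+\le4$.

Now let a policy have regret $R$ per episode and take $L$ steps in lanes. At least $(L-1)/2$ of these steps have gap at least $\epsilon/2$. By (1), $\mathbb EL\le1+4R/\epsilon$. The good state is reached with probability at most $p_+\mathbb EL$, and $p_+H\le4$. Thus
$$\mathbb E[\tau-1]\le1+5\,\mathbb EL\le6+20R/\epsilon .$$
Lemma 6 completes the proof. ∎

## E Proof of the Lower Bound for All Learners

### E.1 Construction of Hard Instances

Let $\bar T=\lfloor(H-1)/3\rfloor$. In this appendix, put
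$$J=\min\{\lfloor c\rfloor,\bar T\},\qquad L=\lfloor\bar T/J\rfloor,\qquad T=JL,\qquad m=S-3 .$$
Then $T\ge\max\{2,H/10\}$, $J\ge c/5$ and $m\ge S/4$.

The states are $s_1$, an absorbing good state, an absorbing bad state, and $m$ lanes. Divide the stages $2,\dots,T+1$ into $J$ blocks of length $L$. A *ticket* consists of a lane and a block. Fix $\eta\in(0,1]$, $\epsilon\in(0,1/2]$, and a sign $\omega_y\in\{\pm1\}$ for each ticket $y$.

- **Dealing a ticket.** With probability $1-\eta$, the first step leads to the bad state. Otherwise the chain waits at $s_1$ and enters a uniform lane at the start of a uniform block. Time-dependent transitions at $s_1$ realize this law.
- **Lanes.** With ticket $y$, the chain stays in its lane through the block. It then moves to the good state with probability $(1+\epsilon\omega_y)/2$, and otherwise to the bad state. All unspecified transitions are self-loops.
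- **Rewards.** The bad state pays $0$, and so do lanes during blocks. The good state pays $1$ at stages $T+2,\dots,3T+1$. All other rewards are $1/2$.
- **Fallbacks.** We set $G_h=(H-h+1)/2$. In a lane with $t\in[L]$ steps of its block remaining, we add $(J-1)t/2$.

The added term is at most $T/2\le(H-h+1)/2$, so the fallback is admissible. It is flat when $c=1$.

The increment $X_{h+1}-X_h$ equals $-J/2$ in a lane during a block and $-1/2$ in the bad state. It is nonnegative elsewhere, so the delay cost is at most $c$. The good state yields a total increase of $T$. Completing ticket $y$ and then acting optimally therefore changes $X$ by $\omega_y\epsilon T/2$ on average. Abandoning a lane changes it by at most $0$.

### E.2 Proof of Theorem 4

We use Assouad's method. Let $x_{k,y}\in\{0,1\}$ indicate that $\pi^k$ would complete ticket $y$. By the construction,
$$V_1^\star-V_1^{\pi^k}\ge\frac{\eta}{mJ}\cdot\frac{\epsilon T}2\sum_y\Big(\mathbf 1\{\omega_y=1\}(1-x_{k,y})+\mathbf 1\{\omega_y=-1\}x_{k,y}\Big).$$

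A given ticket is dealt $\eta K/(mJ)$ times in expectation. By the chain rule, the divergence between the transcript laws of two instances that differ in one sign is at most
$$\frac{\eta K}{mJ}\,\mathrm{kl}\Big(\frac{1+\epsilon}2,\frac{1-\epsilon}2\Big)\le\frac{16\epsilon^2\eta K}{3mJ}.$$
Suppose $12\epsilon^2\eta K\le mJ$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Under uniform signs, each summand above has mean at least $1/4$. Hence some instance satisfies
$$\mathbb E\,\mathrm{Reg}(K)\ge\eta\epsilon TK/8.\tag{12}$$

(a) Take $\eta=(d-1)/H$ and $\epsilon=\min\{1/2,\sqrt{mJ/(12\eta K)}\}$. Optimal policies abstain at once in the bad state, so $d^\star\le1+\eta H=d$. Since $\eta\ge d/(2H)$, (12) gives the claim.

(b) Take $\eta=1$ and $\epsilon=2\gamma/T$. In a lane with $t<L$ steps remaining,
$$Q^\star-G\ge J(L-t)/2-\gamma>0,$$
so the gap is zero. At the start of a block, $Q^\star-G=\omega_y\gamma$. The only other positive gap is $1/2$, in the bad state. Thus $\gamma_{\min}\ge\gamma$.

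Apply (12) to the first $K_0=\min\{K,\lfloor mJT^2/(48\gamma^2)\rfloor\}$ episodes. The quantity inside the floor is at least $1$, and regret is nondecreasing. The resulting bound $\gamma K_0/4$ proves the claim. ∎

## F Proof of the Lower Bound for Certified Learners

We return to the notation of Example 3. Draw an instance uniformly from $\mathfrak F_\epsilon$, and then draw $K$ complete trajectories. The learner sees each trajectory until it abstains.

For each lane and each pair of stages, there are two hypotheses about which stage uses $p_+$. Consider their running log-likelihood ratio along the complete trajectories, taken in order. Let $\mathcal E$ be the event that all these ratios stay in $[-\log2,\log2]$.

### F.1 Auxiliary Lemma

**Lemma 8.** $\mathbb P(\mathcal E)\ge7/8$.

*Proof.* Fix the instance, a lane and a pair. We have
$$p_+-p_-=\frac\epsilon T,\qquad\log\frac{p_+}{p_-}\le8\epsilon,\qquad\log\frac{1-p_-}{1-p_+}\le\epsilon .$$
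The contributions $\zeta_k$ of the episodes to the ratio are i.i.d. They are bounded by $9\epsilon$ in absolute value, as is the contribution of an unfinished episode.

Moreover, $\zeta_k=0$ unless the trajectory jumps at this pair. Such a jump has probability at most $1/(2mT)$. Therefore
$$\mathbb E\zeta_k^2\le\frac{41\epsilon^2}{mT},\qquad|\mathbb E\zeta_k|\le\frac{\mathrm{kl}(p_+,p_-)+\mathrm{kl}(p_-,p_+)}m\le\frac{9\epsilon^2}{mT}.$$

Put $\epsilon_0=1/(100\log(SH))$ and $x=\log(16SH)$. Then $\epsilon\le\epsilon_0$, $K\epsilon^2/(mT)\le\epsilon_0^2$ and $\epsilon_0x\le1/50$. By Freedman's inequality, except with probability $1/(8SH)$, the ratio never exceeds in absolute value
$$\epsilon_0\sqrt{82x}+12\epsilon_0x+9\epsilon_0^2+9\epsilon_0\le32\epsilon_0x<\log2 .$$
There are $mT/2\le SH$ ratios, so a union bound finishes the proof. ∎

### F.2 Proof of Theorem 5

Call an abstention *early* if it occurs at stage $1$, or in a lane during the window. Let $\mathcal A$ be the event that the learner ever abstains early.

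**Step 1: early abstention has probability at most one half.** Until its first early abstention, the learner has observed every random transition so far. The likelihood factorizes over lanes and pairs, and the prior is uniform. Hence the running ratios are exactly the posterior log-odds given the learner's observations and internal randomness.

Suppose the ratios lie in $[-\log2,\log2]$ when the first early abstention is made. If it is made in a lane, that stage uses $p_+$ with conditional probability at least $1/3$, and the abstention is then wrong by Lemma 7. If it is made at stage $1$, it is always wrong. Certification therefore gives $\mathbb P(\mathcal A\cap\mathcal E)\le3/8$. By Lemma 8, $\mathbb P(\mathcal A)\le1/2$.

**Step 2: not abstaining early is costly.** A trajectory jumps during the window with probability at most $(T/2)(p_++p_-)\le1/4$. So, for each $k$, with probability at least $1/4$ the event $\mathcal A$ fails and trajectory $k$ does not jump.

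In that case, the learner continues through $T/2$ stages with gap at least $\epsilon/2$. All terms in (1) are nonnegative, so
$$\mathbb E\,\mathrm{Reg}(K)\ge K\cdot\frac14\cdot\frac T2\cdot\frac\epsilon2=\frac{\epsilon TK}{16}.$$
This holds on average over $\mathfrak F_\epsilon$, and hence for some instance. The second inequality of the theorem follows from $T\ge H/11$ and $m\ge S/2$. ∎
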